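# The Price of Covariance Matching in Gaussian DDPMs: A Sharp Threshold and Two Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching the posterior covariance lowers the path KL of a $T$-step Gaussian DDPM from order $1/T$ to order $1/T^2$. The Lanczos sampler of Akhtar et al. (2026) pays for this with Jacobian-vector products (JVPs) at every step. We determine how much of that price is necessary. Let $R$ be the terminal signal-to-noise ratio times the squared radius of the data. For Markov samplers there is a sharp threshold at $R/2$, independent of $T$. A sampler that looks beyond the current denoiser output on at most $(1-\varepsilon)R/2$ steps in expectation has worst-case path KL $\Omega(1/T)$, whatever kernels it uses. With $(1+\varepsilon)R/2$ such steps and $O(R/\varepsilon)$ expected JVPs in total, the covariance-matched chain can be simulated exactly. We then show that memory can replace JVPs altogether. With no JVPs and the previous $r\le T/R$ denoiser outputs, the minimax path KL is $\Theta\big(R^2/(T(r+R))\big)$. In particular, the dimension-free $O(R^3/T^2)$ rate is attained by explicit Gaussian kernels that never differentiate the denoiser.

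## 1 Introduction

The path KL measures how faithfully a diffusion sampler reproduces the whole reverse trajectory. With isotropic noise it decays like $1/T$ in the number of steps. Akhtar et al. (2026) prove a dimension-free $O(1/T^2)$ bound when the noise has the full posterior covariance, and they generate that noise approximately by Lanczos iteration. With $m$ iterations per step, a trajectory costs $mT$ JVPs on top of the $T$ denoiser evaluations.

These products dominate the running time. Akhtar et al. therefore batch them, and in one variant omit them on three quarters of the steps, without a guarantee in either case. We ask how many can be removed before the $1/T$ error returns. Call a step *active* if it uses any information about the data besides the denoiser outputs along the trajectory.

**A sharp threshold:** Let the data lie in a ball of radius $D$, let $S$ be the terminal signal-to-noise ratio (SNR), and put $R=SD^2$. Our main lower bound says that a Markov sampler needs $R/2$ active steps in expectation to beat $1/T$. It allows arbitrary non-Gaussian kernels and gives active steps full knowledge of the data law. A second bound shows that, in high dimension, $cR$ active steps improve on isotropic DDPM by at most a universal constant factor.

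**Attaining the threshold:** The covariance-matched Gaussian is a mixture whose dominant component is the isotropic Gaussian. We sample this mixture exactly without knowing its weights. *The expected number of JVPs for a whole trajectory does not grow with $T$.*

**Replacing Jacobians by memory:** Consecutive denoiser outputs supply an approximate covariance-vector product for free. We show that a rank-one update built from these products tracks the moving posterior covariance, with error independent of the dimension. This gives the $1/T^2$ rate with no active steps. A matching lower bound shows that the memory must then grow linearly in $T$.

### 1.1 Related Literature

**Covariance matching.** Reeves and Pfister (2025) show that matching $k$ posterior moments gives path KL $O(T^{-k})$, with constants depending on the dimension. Akhtar et al. (2026) give the dimension-free bound for $k=2$ and the Lanczos sampler. Schioppa and Salimans (2026) use one JVP per step. Li et al. (2024) and Wu et al. (2024) obtain second-order rates, with dimension-dependent bounds, by evaluating the network at randomly perturbed points. All of these second-order methods are active at every step. Our lower bounds count active steps, so they are not lower bounds on the total number of network calls.

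**Secant estimates and exact sampling.** The idea of estimating the covariance by quasi-Newton updates along the trajectory is due to Rissanen et al. (2025), who use BFGS for guidance. Our update is a fixed-step variant of one of Pearson (1969). We know of no earlier path-KL rate for such a method. Splitting off a cheap dominant mixture component is classical (Devroye, 1986). Bernoulli factories have been applied to Gaussian tilts by Chen et al. (2026a) and in arXiv:2612.35381, and we use the linear factory of Huber (2016).

**Query lower bounds.** Xun and Price (2026) prove that $\widetilde\Omega(\sqrt d)$ approximate score queries are needed for an accurate endpoint, and Chen et al. (2026b) match this. Zhou and Suzuki (2026) prove lower bounds for Gaussian sampling at condition number at least two. Our setting has exact denoisers, path error, and condition number tending to one. One of our constructions borrows Xun and Price's device of a code of unknown rate. The brief covariance spike of such a code is described by Chen et al. (2026b).

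## 2 Setup and Results

Rescale the data so that its law $q$ is supported in the unit ball of $\mathbb R^d$. The terminal SNR is then $R$. Throughout, $T\ge R\ge1$, the denoiser is exact, and the schedule is uniform in SNR:
$$\gamma=R/T,\qquad s_k=k\gamma .$$
The letters $c,C$ denote positive universal constants.

Multiplying the DDPM latent by $\sqrt{\bar\alpha}/(1-\bar\alpha)$ leaves KL divergences unchanged and turns the exact reverse chain into
$$Y_0=0,\qquad Y_{k+1}=Y_k+\gamma X+\sqrt\gamma Z_k ,$$
where $X\sim q$ and the $Z_k$ are independent standard Gaussians. Starting at SNR zero removes the initialization error. The posterior of $X$ given $Y_0,\dots,Y_k$ is
$$\pi_k(dx)\propto e^{\langle Y_k,x\rangle-s_k\|x\|^2/2}\,q(dx).$$
Its mean $m_k$ is the denoiser output. Its covariance $\Sigma_k$ is the Jacobian of $m_k$ in $Y_k$, and $\operatorname{tr}\Sigma_k\le1$. A JVP is a product $\Sigma_kv$.

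We describe a step by its normalized noise $\xi_k=(Y_{k+1}-Y_k-\gamma m_k)/\sqrt\gamma$. Under the exact chain, the conditional law $Q_k$ of $\xi_k$ is the law of
$$Z+\sqrt\gamma\,(X-m_k),\qquad X\sim\pi_k,\quad Z\sim\mathcal N(0,I)\text{ independent}. \tag{1}$$
It has mean zero and covariance $I+\gamma\Sigma_k$. If a sampler draws $\xi_k$ from $P_k$ instead, its path KL is
$$\sum_{k=0}^{T-1}\mathbb E\,\mathrm{KL}(Q_k\|P_k), \tag{2}$$
with the expectation taken under the exact chain.

We use two known bounds. For the isotropic choice $P_k=\mathcal N(0,I)$, Theorem 1 of Reeves and Pfister (2025) gives
$$\text{path KL}\le R/(2T). \tag{3}$$
For the covariance-matched choice, Lemmas 4 and 6 of Akhtar et al. (2026), whose proofs are pointwise in the posterior, give
$$\mathrm{KL}\big(Q_k\,\|\,\mathcal N(0,I+\gamma\Sigma_k)\big)\le\gamma^3/2. \tag{4}$$
Summing (4) yields their main bound, $R^3/(2T^2)$.

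**Definition 1.** A *sampler with memory $r$* sees the window $\mathcal H_k=(Y_j,m_j)_{\max(0,k-r)\le j\le k}$ and uses the kernel
$$P_k=\big(1-p_k(\mathcal H_k)\big)\,\nu_k(\mathcal H_k)+p_k(\mathcal H_k)\,\widetilde\nu_k .$$
The activation probability $p_k$ and the passive kernel $\nu_k$ are measurable rules that do not depend on $q$. The active kernel $\widetilde\nu_k$ may depend measurably on $q$ and on the entire past. All three may depend on $d,R,T$. The sampler is *Markov* if $r=0$.

Its *cost* $K$ is the supremum over $q$ of $\mathbb E\sum_kp_k(\mathcal H_k)$, computed along its own trajectory. Its *error* $\mathcal E$ is the supremum over $q$ of (2).

For example, consider an algorithm that uses its window and fresh randomness at each step to decide whether to make further oracle calls. It has this form, and its worst-case expected number of further calls is at least $K$.

### 2.1 The Number of Active Steps

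For Markov samplers our results are as follows.

| Cost | Best achievable error | Source |
|---|---|---|
| $K\le cR$ | $\Theta(R/T)$, for large $d$ | Theorem 3 and (3) |
| $K\le(1-\varepsilon)R/2$ | $\Theta_{R,\varepsilon}(1/T)$, for every $d\ge2$ | Theorem 2 and (3) |
| $K=(1+\varepsilon)R/2$ | at most $R^3/(2T^2)$, for $T\ge2R$ | Theorem 8 |

The last row uses $O(R/\varepsilon)$ JVPs in expectation. Thus $\Theta(R)$ JVPs per trajectory are necessary and sufficient for a Markov sampler to beat the rate $1/T$.

### 2.2 Trading Active Steps for Memory

At cost zero, Theorems 4 and 10 together with (3) give
$$\sup_d\ \inf_{\text{memory }r,\ K=0}\mathcal E\ \asymp\ \frac{R^2}{T(r+R)},\qquad 0\le r\le T/R, \tag{5}$$
with universal constants. The endpoint $r=0$ is the isotropic rate. The endpoint $r=\lfloor T/R\rfloor$ recovers the bound of Akhtar et al. up to a constant.

## 3 The Price of Covariance Matching

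We state the three lower bounds and then develop the argument they share.

**Theorem 2 (sharp threshold).** *For every $R$ and $\varepsilon\in(0,1)$ there are $c_{R,\varepsilon}>0$ and $T_0$ with the following property. If $d\ge2$ and $T\ge T_0$, every Markov sampler with $K\le(1-\varepsilon)R/2$ has*
$$\mathcal E\ge c_{R,\varepsilon}/T .$$
*This holds even when $q$ is restricted to laws with at most two atoms.*

The constant obtained here is exponentially small in $R$. The next bound has the optimal order in $R$, in exchange for a smaller budget.

**Theorem 3.** *If $d$ is large enough in terms of $R$ and $T$, every Markov sampler with $K\le cR$ has $\mathcal E\ge cR/T$.*

**Theorem 4.** *Let $r\ge0$ and $d\ge16(r+\lceil R\rceil)$. Every sampler with memory $r$ and $K\le cR/\sqrt{r+R}$ has*
$$\mathcal E\ge\frac{cR^2}{T(r+R)} .$$

The constant $1/2$ has a geometric source. Raising the variance of a Gaussian from $1$ to $1+\gamma$ along $u$ lowers its density on $u^\perp$ by a fraction of about $\gamma/2$. The sets $u^\perp$ cover the space, so no single passive kernel can have this deficit on all of them. The missing mass must be moved by active steps.

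In the proofs we may assume that $P_k$ depends only on $q$ and $\mathcal H_k$. Indeed, $Q_k$ depends only on these, so by convexity averaging the active kernel given $\mathcal H_k$ can only decrease (2).

**Lemma 5 (covering).** *Let $Q^j,P^j$ for $1\le j\le n$, and $\nu$, be probability measures with $P^j\ge(1-p)\nu$. Suppose that sets $B_1,\dots,B_n$ cover the space and $\sum_jQ^j(B_j)\le1-\Delta$. Then*
$$\frac1n\sum_j\mathrm{KL}(Q^j\|P^j)\ge\frac2{n^2}(\Delta-p)_+^2 .$$

*Proof.* We have $\sum_jP^j(B_j)\ge1-p$, so $\sum_j\mathrm{TV}(Q^j,P^j)\ge\Delta-p$. Apply Pinsker's and Jensen's inequalities. ∎

Cost is measured under the sampler, while (2) is measured under the exact chain. The next lemma passes between the two.

**Lemma 6.** *For every $q$ and $\tau>0$, under the exact chain,*
$$\mathbb E\sum_k\min(p_k,\tau)\le K+T\tau\sqrt{\mathcal E/2}.$$

*Proof.* The sum is a function of the path with values in $[0,T\tau]$. Its mean under the sampler is at most $K$. By Pinsker's inequality, the two path laws are within $\sqrt{\mathcal E/2}$ in total variation. ∎

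In high dimension we obtain coverings by rotating the data. Write $\Pi_V$ for the orthogonal projection onto $V$.

**Lemma 7 (hidden subspace).** *Fix $q$, $k$ and a value $\mathcal H$ of the window. Let $V,V'$ be mutually orthogonal subspaces of dimension $2h\ge2$, both orthogonal to every vector in $\mathcal H$, with $\Sigma_kV'=0$. For an orthogonal matrix $U$, let $\mathrm{kl}(U)$ be the one-step divergence when the data are rotated by $U$ and the window is $U\mathcal H$. For Haar-distributed $U$,*
$$\mathbb E_U\,\mathrm{kl}(U)\ge\frac12\,\mathbb E_U\left(\frac{\gamma\operatorname{tr}(\Pi_V\Sigma_k)}{10\sqrt h}-p_k(U\mathcal H)\right)_+^2 .$$

*Proof.* Let $B=\{z:\|\Pi_Vz\|\le\|\Pi_{V'}z\|\}$ and condition on $X$ in (1). Then $\|\Pi_{V'}\xi_k\|^2\sim\chi^2_{2h}$. Independently, $\|\Pi_V\xi_k\|^2$ is noncentral chi-squared with parameter $\mu=\gamma\|\Pi_V(X-m_k)\|^2\le4$. Its law is that of $\chi^2_{2h+2N}$ with $N\sim\mathrm{Poisson}(\mu/2)$.

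Given $N=0$, the probability of $B$ is $1/2$. Given $N\ge1$, comparing the arrival times of two independent Poisson processes bounds it by
$$\Pr\big(\mathrm{Bin}(2h,\tfrac12)>h\big)=\frac12-\frac12\binom{2h}h4^{-h}\le\frac12-\frac1{4\sqrt h}.$$
Since $1-e^{-\mu/2}\ge\mu/5$ on $[0,4]$, we obtain
$$2Q_k(B)\le1-\frac{\gamma\operatorname{tr}(\Pi_V\Sigma_k)}{10\sqrt h}.$$

Let $O$ be an orthogonal involution that exchanges $V$ and $V'$ and fixes $(V+V')^\perp$. The rotations $U$ and $UO$ give the same window, hence the same $p_k$ and $\nu_k$. The sets $UB$ and $UOB$ cover $\mathbb R^d$, and each has probability $Q_k(B)$ under its own exact kernel. Apply Lemma 5 with $n=2$, and use that $UO$ is also Haar distributed. ∎

### 3.1 Proof of Theorem 2

All data laws in this proof are supported in a fixed plane. Write $\bar y$ for the projection of $y$ onto that plane.

**A covering by cones:** Let $u_j$ be the unit vector at angle $j\pi/n$, for $j=1,\dots,n$. Let $B_j$ be the set of $z$ for which $\bar z$ lies within angle $\pi/(2n)$ of the line perpendicular to $u_j$. These sets cover $\mathbb R^d$.

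The function $\psi(t)=\Pr(Z+tu_j\in B_j)$ is even, and $\psi(0)=1/n$. Polar coordinates give
$$\psi''(0)=\mathbb E\big[(\langle Z,u_j\rangle^2-1)\mathbf 1_{B_j}(Z)\big]=-\frac{\sin(\pi/n)}\pi .$$
Also $|\psi^{(4)}|\le\sqrt{24}$, the Gaussian $L^2$ norm of the fourth Hermite polynomial. Hence
$$\psi(t)\le\frac1n-\frac{\sin(\pi/n)}{2\pi}t^2+\frac{t^4}4 .$$
Suppose the posterior lies on a line parallel to $u_j$ and has variance $\lambda$. Its fourth central moment is at most $4\lambda$, so
$$nQ_k(B_j)\le1-\gamma\lambda\left(\frac{n\sin(\pi/n)}{2\pi}-n\gamma\right). \tag{6}$$

**Hiding the direction:** Fix a small $\eta>0$ and put $b=1-2\eta$. For $a$ in the plane with $\|a\|\le2\eta$, let $q_{a,h,j}$ have atoms $a\pm bu_j$ with weights proportional to $e^{\pm h}$. At $Y_k=y$ the posterior weights are proportional to $e^{\pm t}$, where
$$t=h+b\langle y-s_ka,u_j\rangle .$$
The posterior mean and variance are
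$$m=a+b\tanh(t)\,u_j,\qquad\lambda=b^2\operatorname{sech}^2t .$$

Set $\tau=(1-\varepsilon/2)\gamma/2$. Choose $\eta$ small and $n$ large in terms of $\varepsilon$, and then $T_0$ large, so that the right side of (6) is at most $1-\tau$ whenever $|t|\le\eta$. Choose $L=L(R,\varepsilon)$ so that $\Pr(\|\bar Y_k\|>L)\le\varepsilon/8$ for all $k$ and $q$.

Draw $a$ uniformly from its disc, $h$ uniformly from $[-H,H]$ with $H=1+L+R$, and $j$ uniformly. For fixed $k,y,j$, the map $(a,h)\mapsto(m,t)$ is a composition of two shears, so it is a bijection of $\mathbb R^3$ with unit Jacobian. If $\|\bar y\|\le L$, the preimage of $\{\|m\|\le\eta,\ |t|\le\eta\}$ lies in the support of our prior.

For such $y$ and any planar $q$, the density of $Y_k$ with respect to $\mathcal N(0,s_kI)$ is
$$\int e^{\langle y,x\rangle-s_k\|x\|^2/2}q(dx)\in[e^{-L-R/2},e^L].$$
So its value under $q_{a,h,j}$ is at least $e^{-2L-R/2}$ times its value under the point mass $\delta_m$.

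Average (2) over the prior and change variables to $(m,t)$. For fixed $(y,m,t)$, the $n$ instances have the same window, and Lemma 5 applies with $\Delta=\tau$. Therefore, for some $c_1=c_1(R,\varepsilon)>0$,
$$\mathcal E\ge c_1\,\mathbb E_m\sum_k\mathbb E_{\delta_m}\Big[\mathbf 1_{\{\|\bar Y_k\|\le L\}}\big(\tau-p_k(Y_k,m)\big)_+^2\Big], \tag{7}$$
where $m$ is uniform on the disc of radius $\eta$.

**Charging the cost to point masses:** Under $\delta_m$ the denoiser always returns $m$. Thus $p_k(Y_k,m)$ is the sampler's actual activation probability on that instance.

We may assume $\sqrt{\mathcal E/2}\le\varepsilon/8$, since otherwise the theorem holds. We have $(\tau-p)_+=\tau-\min(p,\tau)$, $T\tau\le R/2$ and $T\tau-K\ge\varepsilon R/4$. Lemma 6 gives
$$\sum_k\mathbb E_{\delta_m}\Big[\mathbf 1_{\{\|\bar Y_k\|\le L\}}(\tau-p_k)_+\Big]\ge T\tau-K-\frac\varepsilon4T\tau\ge\frac{\varepsilon R}8 .$$
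Cauchy–Schwarz in (7) yields $\mathcal E\ge c_1(\varepsilon R/8)^2/T$. ∎

### 3.2 Proof of Theorem 4

Let $n=8(r+\lceil R\rceil)$, and let $q$ be uniform on $\{\pm n^{-1/2}\}^n\times\{0\}^{d-n}$. The posterior covariance is diagonal, with nonzero entries $n^{-1}\operatorname{sech}^2(Y_{k,i}/\sqrt n)\le1/n$. Since $\operatorname{sech}^2x\ge1-x^2$ and $s_k\le n/8$,
$$\mathbb E\operatorname{tr}\Sigma_k\ge1-s_k/n-s_k^2/n^2\ge3/4 .$$

The window contains at most $2r+2$ vectors. Choose $V$ within the first $n$ coordinates and $V'$ within the remaining ones, each of dimension $n-2r-2$ and orthogonal to the window. Then
$$\mathbb E\operatorname{tr}(\Pi_V\Sigma_k)\ge\frac34-\frac{2r+2}n\ge\frac12 .$$

Put $\tau=\gamma/(10\sqrt n)$ and $\Delta_k=\tau\operatorname{tr}(\Pi_V\Sigma_k)\le\tau$. Since $n\le16(r+R)$, the hypothesis gives $K\le T\tau/8$ for small enough $c$. We may assume $\sqrt{\mathcal E/2}\le1/8$, because $R^2/(T(r+R))\le1$.

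Rotate $q$ by a Haar matrix. Using $(\Delta_k-p_k)_+\ge\Delta_k-\min(p_k,\tau)$ and Lemma 6,
$$\sum_k\mathbb E(\Delta_k-p_k)_+\ge\frac{T\tau}2-\frac{T\tau}8-\frac{T\tau}8=\frac{T\tau}4 .$$
Lemma 7 and Cauchy–Schwarz now give
$$\mathcal E\ge\frac1{2T}\Big(\frac{T\tau}4\Big)^2=\frac{R^2}{3200\,nT}. \qquad ∎$$

Theorem 3 also follows from Lemma 7, applied to a more elaborate instance. Its proof is in Appendix A.

## 4 The Thinned Gaussian Sampler

To attain the threshold, we must sample $\mathcal N(0,I+\gamma\Sigma)$ while touching $\Sigma$ with probability only slightly above $\gamma/2$. Here $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le1$.

Let $\phi$ be the standard Gaussian density, and define
$$F(z)=(2\pi)^{-d/2}e^{-z^\top(I+\gamma\Sigma)^{-1}z/2},\qquad 1+w=\int F=\det(I+\gamma\Sigma)^{1/2}\le e^{\gamma/2}.$$
Since $F\ge\phi$, the target density is the mixture
$$\frac F{1+w}=(1-\omega)\,\phi+\omega\,\frac{F-\phi}w,\qquad\omega=\frac w{1+w}\le\frac\gamma2 . \tag{8}$$
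The second term is absent if $w=0$. The difficulty is that $\omega$ involves an unknown determinant. Algorithm 1 flips a coin of the required bias without computing it.

> **Algorithm 1: Thinned sampling of $\mathcal N(0,I+\gamma\Sigma)$**
>
> *Subroutine* Race. Repeat until a value is returned:
> 1. Draw $g\sim\mathcal N(0,I)$. Compute $u=(I+\Sigma)g$ and $z=(I+\gamma\Sigma)u$.
> 2. Set $a=e^{(\|g\|^2-\|z\|^2)/2}$ and $b=e^{(\|g\|^2-\langle u,z\rangle)/2}$.
> 3. Return $z$ with label 0 with probability $a$, or with label 1 with probability $(b-a)/(2\gamma)$.
>
> *Main routine*, with $p=(1+\varepsilon)\gamma/2$:
> 1. With probability $1-p$, return a standard Gaussian.
> 2. Otherwise, use the labels of independent races to flip a coin of bias $\omega/p$, as in Section 4.1.
> 3. On tails, return a fresh standard Gaussian. On heads, run fresh races until one has label 1, and return its vector.

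**Theorem 8.** *Let $T\ge2R$ and $\varepsilon\in(0,1]$. The Markov sampler that runs Algorithm 1 with $\Sigma=\Sigma_k$ at each step has exactly the law of the covariance-matched Gaussian DDPM. In every dimension it satisfies*
$$K=(1+\varepsilon)\frac R2,\qquad\mathbb E[\text{total JVPs}]\le\frac{CR}\varepsilon,\qquad\mathcal E\le\frac{R^3}{2T^2}.$$

### 4.1 Proof of Theorem 8

We use the following linear Bernoulli factory.

**Theorem 9 (Huber, 2016).** *Given $\Lambda>1$ and $\delta\in(0,1)$, there is a randomized algorithm that takes independent coins of any unknown bias $\rho\le(1-\delta)/\Lambda$ and outputs a coin of bias exactly $\Lambda\rho$. It uses at most $9.5\Lambda/\delta$ input coins in expectation.*

**The race is well defined:** Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i\in[0,1]$, and put $\theta_i=(1+\gamma\lambda_i)(1+\lambda_i)^2$. Then $b=e^{-H}$ and $a=be^{-H'}$, where
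$$H=\frac12\sum_i(\theta_i-1)g_i^2,\qquad H'=\frac\gamma2\sum_i\lambda_i\theta_ig_i^2 .$$
Since $\theta_i\ge1+2\lambda_i$, we have $1-1/\theta_i\ge2\lambda_i/3$. Hence $0\le H'\le\frac32\gamma H$. Both probabilities in the race are therefore nonnegative, and
$$a+\frac{b-a}{2\gamma}\le e^{-H}\Big(1+\frac{H'}{2\gamma}\Big)\le e^{-H}(1+H)\le1 .$$

**Its output:** The proposal $z$ has density $\phi(g)/J$, where
$$J=\det(I+\Sigma)\det(I+\gamma\Sigma)\le e^{3/2}.$$
Also $a=\phi(z)/\phi(g)$ and $b=F(z)/\phi(g)$. So one trial returns label 0 with subdensity $\phi/J$, and label 1 with subdensity $(F-\phi)/(2\gamma J)$.

It follows that a race uses at most $2J$ JVPs in expectation. Given label 1, its vector has density $(F-\phi)/w$. Its label is 1 with probability
$$\rho=\frac w{2\gamma+w}\le\frac14,$$
because $w\le e^{\gamma/2}-1\le2\gamma/3$ for $\gamma\le1/2$.

**The coin:** Solving for $\omega$ gives
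$$\frac\omega{2\gamma}=\frac\rho{1-(1-2\gamma)\rho}=\sum_{n\ge0}2^{-(n+1)}(1-2\gamma)^n(2\rho)^{n+1}. \tag{9}$$
Theorem 9 provides a coin of bias $2\rho$ from $O(1)$ races in expectation. Draw $n$ with probability $2^{-(n+1)}$. Flip $n+1$ coins of bias $2\rho$ and one of known bias $(1-2\gamma)^n$, and report heads if all are heads. By (9), this is a coin of bias $\omega/(2\gamma)$, at expected cost $O(1)$.

Apply Theorem 9 again with $\Lambda=2\gamma/p\in[2,4]$ and $\delta=\varepsilon/2$. This is allowed because $\omega/p\le1/(1+\varepsilon)\le1-\varepsilon/2$. We obtain a coin of bias $\omega/p$ from $O(1/\varepsilon)$ JVPs in expectation. Expected costs compose by Wald's identity, since each decision to request another coin precedes that coin's generation.

**Law and cost:** The heads branch is reached with probability exactly $\omega$, so the output has density (8). That branch contributes $\omega/\rho\le8\gamma/3$ races in expectation, or none if $w=0$. Each step is thus active with probability $p$ and uses $O(\gamma/\varepsilon)$ JVPs in expectation. Summing over the steps and applying (4) completes the proof. ∎

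## 5 The Secant Gaussian Sampler

We now remove the remaining JVPs by using memory. The vector $v_k=(m_{k+1}-m_k)/\sqrt\gamma$ is available at no cost and is close to $\Sigma_k\xi_k$. Algorithm 2 corrects a running estimate of $\Sigma_k$ whenever that estimate mispredicts $v_k$.

> **Algorithm 2: Secant sampling with memory $r$ and step size $\eta$**
>
> For $k=0,\dots,T-1$:
> 1. If $r+1$ divides $k$, reset $A_k=0$.
> 2. Let $\widehat\Sigma_k$ be the positive semidefinite part of $(A_k+A_k^\top)/2$.
> 3. Draw $\xi_k\sim\mathcal N(0,I+\gamma\widehat\Sigma_k)$ and set $Y_{k+1}=Y_k+\gamma m_k+\sqrt\gamma\,\xi_k$.
> 4. Once $m_{k+1}$ is evaluated, set $A_{k+1}=A_k+\eta\,(v_k-A_k\xi_k)v_k^\top$.

The matrix $A_k$ has rank at most $r$ and is stored as $2r$ vectors. Every transition is Gaussian with an explicit density, so the likelihood of a given path can also be evaluated with $T$ denoiser calls.

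**Theorem 10.** *There is a universal $\eta>0$ such that, for every $d$ and every $0\le r\le T/R$, Algorithm 2 has memory $r$, cost zero, and*
$$\mathcal E\le\frac{CR^2}{T(r+1)} .$$
*In particular, $r=\lfloor T/R\rfloor$ gives $\mathcal E\le CR^3/T^2$.*

The proof rests on the following estimate.

**Lemma 11 (tracking).** *Run the update for $A_k$ on the exact chain. Over any block of at most $2/\gamma$ steps that starts with $A_k=0$,*
$$\sum_k\mathbb E\|\Sigma_k-A_k\|_F^2\le C .$$

### 5.1 Proof of Theorem 10

The log-ratio of two centered Gaussian densities is quadratic, and $Q_k$ is centered with covariance $I+\gamma\Sigma_k$. Hence
$$\mathrm{KL}(Q_k\|P_k)=\mathrm{KL}\big(Q_k\|\mathcal N(0,I+\gamma\Sigma_k)\big)+\mathrm{KL}\big(\mathcal N(0,I+\gamma\Sigma_k)\|P_k\big).$$
The last term is a Bregman divergence of $-\frac12\log\det$. On matrices $M\succeq I$, the Hessian of this function is at most $\frac12\|\cdot\|_F^2$. Also, $\widehat\Sigma_k$ is the Frobenius projection of $A_k$ onto a closed convex set containing $\Sigma_k$. With (4), this gives
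$$\mathrm{KL}(Q_k\|P_k)\le\frac{\gamma^3}2+\frac{\gamma^2}4\|\Sigma_k-A_k\|_F^2 .$$
There are at most $2T/(r+1)$ blocks, and $(r+1)\gamma\le2$. Lemma 11 therefore yields
$$\mathcal E\le\frac{T\gamma^3}2+\frac{CT\gamma^2}{r+1}\le\frac{C'R^2}{T(r+1)}. \qquad ∎$$

### 5.2 Proof of Lemma 11

We represent $A_k$ as a cross-covariance under the current posterior, and measure its error in $L^2(\pi_k)$.

**The potential:** Write
$$e_k=v_k-A_k\xi_k,\qquad\ell_k=\frac{d\pi_{k+1}}{d\pi_k},\qquad h_k=\frac{\ell_k-1}{\sqrt\gamma}.$$
Then $\int h_k\,d\pi_k=0$ and $\int h_k(x)\,x\,\pi_k(dx)=v_k$. Define vector-valued functions $g_k$ by setting $g_k=0$ at the start of the block and
$$g_{k+1}(x)=\frac{g_k(x)+\eta\,e_kh_k(x)}{\ell_k(x)} .$$
By induction,
$$\int g_k\,d\pi_k=0,\qquad A_k=\int g_k(x)\,x^\top\pi_k(dx). \tag{10}$$
Let $\Psi_k=\int\|g_k\|^2d\pi_k$ and
$$\Phi_k=\int\|x-m_k-g_k(x)\|^2\,\pi_k(dx)=\operatorname{tr}\Sigma_k-2\operatorname{tr}A_k+\Psi_k .$$
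We have $\Phi_k\ge0$ and $\Psi_k\le2\Phi_k+2$. At the start of the block, $\Phi_k\le1$.

**One step:** Condition on the past and drop the index $k$, using primes for step $k+1$. Let $\|\cdot\|_{L^p}$ denote conditional norms. Define $G_x$, $\zeta_x$ and $\zeta$ by
$$G_x=\langle\xi,x-m\rangle,\qquad\frac{h(x)}{\ell(x)}=G_x+\zeta_x,\qquad v=\Sigma\xi+\zeta,$$
and put $\chi=\int(h^2/\ell)\,d\pi$. Appendix B proves the following bounds, uniformly in $x$, $\pi$ and $d$:
$$\mathbb E[1/\ell(x)]\le1+C\gamma,\qquad\|\zeta_x\|_{L^2}+\|\zeta\|_{L^4}\le C\sqrt\gamma,\qquad\|\chi\|_{L^2}\le C. \tag{11}$$

Now $\Psi'=\int\|g+\eta eh\|^2\ell^{-1}d\pi$ and $\operatorname{tr}A'=\operatorname{tr}A+\eta\langle e,v\rangle$. By (10), $\int g(x)G_x\,\pi(dx)=A\xi$. Expanding the square gives the exact identity
$$\begin{aligned}\Phi'-\Phi={}&\operatorname{tr}\Sigma'-\operatorname{tr}\Sigma+\int\|g\|^2(\ell^{-1}-1)\,d\pi\\&-2\eta\|e\|^2+2\eta\Big\langle e,\int g(x)\zeta_x\,\pi(dx)\Big\rangle+\eta^2\|e\|^2\chi .\end{aligned} \tag{12}$$

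For any fixed matrix $M$, (1) implies
$$\|M\|_F\le\|M\xi\|_{L^2}\le\|M\xi\|_{L^4}\le4\|M\|_F .$$
Since $e=(\Sigma-A)\xi+\zeta$, it follows that
$$\|\Sigma-A\|_F\le\|e\|_{L^2}+C\sqrt\gamma,\qquad\|e\|_{L^4}\le C\big(\|e\|_{L^2}+\sqrt\gamma\big). \tag{13}$$

Take expectations in (12). The law of total variance gives $\mathbb E\operatorname{tr}\Sigma'\le\operatorname{tr}\Sigma$. Minkowski's inequality gives $\|\int g\zeta_x\,d\pi\|_{L^2}\le C\sqrt{\gamma\Psi}$. Together with (11) and (13),
$$\mathbb E\Phi'-\Phi\le C\gamma\Psi-2\eta\|e\|_{L^2}^2+C\eta\|e\|_{L^2}\sqrt{\gamma\Psi}+C\eta^2\big(\|e\|_{L^2}^2+\gamma\big).$$
Fix $\eta\le1$ with $C\eta\le1/2$. The mixed term is at most $\eta\|e\|_{L^2}^2+C'\gamma\Psi$. Using (13) again, and $\Psi\le2\Phi+2$, we obtain
$$\mathbb E[\Phi'+1]+\frac\eta4\|\Sigma-A\|_F^2\le(1+C''\gamma)(\Phi+1).$$

**Summing:** Take full expectations, divide the $i$-th inequality of the block by $(1+C''\gamma)^i$, and telescope. The block has at most $2/\gamma$ steps, so
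$$\frac\eta4\sum_k\mathbb E\|\Sigma_k-A_k\|_F^2\le2e^{2C''}. \qquad ∎$$

## 6 Conclusion

A Markov sampler can achieve exact covariance matching with just over $R/2$ active steps in expectation, however large $T$ is. Below $R/2$, no choice of kernels beats the rate $1/T$. With memory, active steps become unnecessary, and (5) gives the optimal trade-off between memory and error.

These results assume an exact denoiser, a uniform SNR schedule and $T\gtrsim R$. This is the regime of the Lanczos error bound of Akhtar et al., and we make no claim about image quality at small step counts. One gap remains. With unlimited memory and no active steps, we place the minimax error between $cR^2/T^2$ and $CR^3/T^2$, and the correct power of $R$ is open.

## References

- M. S. Akhtar, A. El Gadarri, V. F. Farias and A. D. Jozefiak (2026). The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723.
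- F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin (2026a). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang (2026b). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
- L. Devroye (1986). *Non-Uniform Random Variate Generation*. Springer.
- M. Huber (2016). Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing* 25(4).
- G. Li, Y. Huang, T. Efimov, Y. Wei, Y. Chi and Y. Chen (2024). Accelerating convergence of score-based diffusion models, provably. ICML.
- J. D. Pearson (1969). Variable metric methods of minimisation. *The Computer Journal* 12(2).
- G. Reeves and H. D. Pfister (2025). Information-theoretic proofs for diffusion sampling. arXiv:2502.02305.
- S. Rissanen, M. Heinonen and A. Solin (2025). Free Hunch: Denoiser covariance estimation for diffusion models without extra costs. ICLR.
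- A. Schioppa and T. Salimans (2026). Covariance-aware sampling for diffusion models. arXiv:2605.13910.
- Y. Wu, Y. Chen and Y. Wei (2024). Stochastic Runge–Kutta methods: Provable acceleration of diffusion models. arXiv:2410.04760.
- Z. Xun and E. Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- H. Zhou and T. Suzuki (2026). On complexity of Gaussian sampling. arXiv:2610.20492.
- *The dimension-free query complexity of exact Gaussian tilting* (2026). arXiv:2612.35381.

## Appendix A. Omitted Proof from Section 3

We prove Theorem 3. We construct data whose posterior has a covariance spike of constant size with probability of order $1/R$ at each late step. During a spike, the window resembles a typical window of a decoy instance, on which the sampler cannot afford to be active.

Let $b\le1/10$ be a small universal constant, fixed in Step 3. If $R<2/b^2$, the claim follows from Theorem 4 with $r=0$ after decreasing $c$. So assume $R\ge2/b^2$.

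**Step 1: the instances.** Draw $\alpha,\beta$ uniformly from $[1/8,1/4]$ and $j$ uniformly from $\{1,\dots,\lceil R\rceil\}$, all independently. Put $M=2^j$. Given these parameters, the *hard* law consists of four independent blocks of coordinates:

1. The constant $\sqrt\alpha$, in one coordinate with unit vector $f$.
2. A uniform point of $\{\pm\sqrt{\beta/n}\}^n$.
3. A uniform point of $\{be_0,\dots,be_M\}$, in a block of dimension $2^{\lceil R\rceil}+1$ with standard basis $(e_i)$.
4. The zero vector of $\mathbb R^{n'}$.

The *decoy* law is the same with the third block set to zero. Both are supported in the unit ball, and their posteriors factor over the blocks. We rotate both by a Haar matrix $U$. Below, $(y,m)$ denotes the unrotated window.

**Step 2: a spike occurs with probability at least $1/(24R)$.** Fix $k$ with $s=s_k\ge R/2$, and put $\sigma^2=sb^2\ge1$. Relabel the codewords so that the true one is $be_0$. Writing $y_i$ for the third-block coordinates, the posterior weights $w_i$ are proportional to $L_i=e^{by_i-\sigma^2/2}$. Thus
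$$L_0=e^{\sigma Z_0+\sigma^2/2},\qquad L_i=e^{\sigma Z_i-\sigma^2/2}\quad(i\ge1),$$
for independent standard normals $Z_i$. Define the event
$$\mathcal C=\Big\{0\le Z_0\le1,\quad16L_0\le M<32L_0,\quad M/4\le\sum_{i=1}^ML_i\le4M\Big\}.$$

The first condition has probability at least $1/3$. Given it, $L_0\ge1$ and $\log_2(32L_0)\le8\sigma^2\le R$. So exactly one admissible value of $j$ satisfies the second condition.

Condition on such $Z_0$ and $j$. Markov's inequality shows that the sum exceeds $4M$ with probability at most $1/4$. The truncated variables $L_i\mathbf 1_{\{L_i\le L_0\}}$ have mean $\theta=\Pr(\mathcal N(0,1)\le Z_0\mid Z_0)\ge1/2$ and variance at most $L_0\theta$. By Chebyshev's inequality, the sum is below $M/4$ with probability at most $4L_0/(M\theta)\le1/2$. Hence
$$\Pr(\mathcal C)\ge\frac13\cdot\frac1{\lceil R\rceil}\cdot\frac14\ge\frac1{24R}. \tag{14}$$

On $\mathcal C$ we have $1/129\le w_0\le1/5$. The third block contributes some $t_2\in[0,b^2]$ to $\|m\|^2$. Its contribution to $\langle y,m\rangle$ is
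$$t_1=\frac{\sigma^2}2+\log\sum_{i=0}^ML_i+\sum_{i=0}^Mw_i\log w_i .$$
The last sum lies in $[-\log(M+1),0]$, and $M/4\le\sum_{i=0}^ML_i\le160L_0$. Thus $-\log8\le t_1\le2\sigma^2+\log160$, and in particular $|t_1|\le8sb^2$.

**Step 3: the window does not reveal the spike.** Let $G=(\|y\|^2,\langle y,m\rangle,\|m\|^2)$. We claim that the decoy law of $G$ and its hard law given $\mathcal C$, both averaged over the parameters, satisfy
$$\limsup_{n\to\infty}\ \limsup_{n'\to\infty}\ \mathrm{TV}\le Cb^2. \tag{15}$$

The fourth block adds an independent $s\chi^2_{n'}$ variable to the first coordinate of $G$ and affects nothing else. Any fixed translation changes the law of this variable by $o(1)$ in total variation as $n'\to\infty$. By dominated convergence, in both experiments we may replace the first coordinate by an independent $s\chi^2_{n'}$ variable. It remains to compare the other two coordinates.

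The first block contributes $(s\alpha+\sqrt{s\alpha}\,Z,\ \alpha)$ to them, with $Z$ standard normal. This pair has a density on $\mathbb R^2$. In the second block, a coordinate with observation $x$ has posterior mean $\sqrt{\beta/n}\tanh(\sqrt{\beta/n}\,x)$. By the law of large numbers, that block's contribution converges in probability to $(s\beta,0)$, and it is independent of the first. By continuity of translation in $L^1$, the sum of the two contributions converges in total variation to
$$\Gamma=\big(s\alpha+\sqrt{s\alpha}\,Z+s\beta,\ \alpha\big).$$

Given $\mathcal C$, the third block translates this pair by the independent vector $(t_1,t_2)$. That translation amounts to replacing $(\alpha,\beta,Z)$ in $\Gamma$ by
$$\Big(\alpha+t_2,\ \ \beta+t_1/s-t_2,\ \ Z\sqrt{\alpha/(\alpha+t_2)}\Big).$$
The two uniform variables move by at most $b^2$ and $9b^2$. The Gaussian variance changes by at most $8b^2$. The resulting total variation is $O(b^2)$, which proves (15).

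Fix $b$ so that $Cb^2<1/8$ in (15). Then fix $n$ large. For all large $n'$, the distance is at most $1/8$ simultaneously for every $k$ with $s_k\ge R/2$. None of these choices depends on the sampler.

**Step 4: part of the spike is orthogonal to the window.** Let $f'$ be the unit vector along the fourth block of $y$. Set
$$u=e_0+c_1f+c_2f',\qquad c_1=-bw_0/\sqrt\alpha,$$
with $c_2$ chosen so that $\langle u,y\rangle=0$. Then $\langle u,m\rangle=0$ and $|c_1|\le1$. Also $c_2\to0$ in probability as $n'\to\infty$, so we may assume $\Pr(|c_2|>1\mid\mathcal C)\le1/8$.

Take three orthonormal vectors in the fourth block that are orthogonal to $f'$. Let $V$ be spanned by $u$ and the first of them, and $V'$ by the other two. These subspaces satisfy the hypotheses of Lemma 7 with $h=1$. On $\mathcal C\cap\{|c_2|\le1\}$,
$$\operatorname{tr}(\Pi_V\Sigma_k)=\frac{b^2w_0(1-w_0)}{\|u\|^2}\ge\frac{b^2}{400}.$$
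Thus $\gamma\operatorname{tr}(\Pi_V\Sigma_k)/10\ge2\tau$, where $\tau=\gamma b^2/8000$.

**Step 5: counting steps.** For small enough $c$, the hypothesis $K\le cR$ gives $K\le T\tau/40$. We may assume $\sqrt{\mathcal E/2}\le1/40$, since $R/T\le1$. Lemma 6, averaged over the rotated decoys, gives
$$\sum_k\Pr_{\text{decoy}}(p_k>\tau)\le T/20 .$$
So at most $T/5$ indices have $\Pr_{\text{decoy}}(p_k>\tau)>1/4$. At least $2T/5$ indices have $s_k\ge R/2$. Hence at least $T/5$ indices satisfy both $s_k\ge R/2$ and $\Pr_{\text{decoy}}(p_k>\tau)\le1/4$.

Fix such an index. The quantity $\Pr_U\big(p_k(Uy,Um)>\tau\big)$ depends on $(y,m)$ only through $G$. By Steps 3 and 4,
$$\Pr_{\text{hard}}\big(p_k\le\tau,\ |c_2|\le1\ \big|\ \mathcal C\big)\ge1-\frac14-\frac18-\frac18=\frac12 .$$
Combining Lemma 7 with (14) and summing over these indices,
$$\mathcal E\ge\frac T5\cdot\frac1{24R}\cdot\frac12\cdot\frac{\tau^2}2\ge\frac{cR}T. \qquad ∎$$

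## Appendix B. Omitted Proof from Section 5

We prove (11). Write $\mathcal O(\delta)$ for a random quantity whose conditional $L^p$ norm is at most $C_p\delta$ for every finite $p$, where $C_p$ depends only on $p$.

For $x$ in the unit ball, $\|x-m\|\le2$. By (1) and $\gamma\le1$,
$$|G_x|\le|\langle Z,x-m\rangle|+4 .$$
Hence $\mathbb Ee^{p|G_x|}\le C_p$, regardless of the dimension.

Bayes' rule gives $\ell(x)=e^{t_x}/N$, where
$$t_x=\sqrt\gamma\,G_x-\frac\gamma2\|x-m\|^2,\qquad N=\int e^{t_x}\pi(dx).$$
We have $|t_x|\le\sqrt\gamma(|G_x|+2)$. The inequality $|e^t-1-t|\le t^2e^{|t|}$ therefore gives
$$e^{\pm t_x}=1\pm\sqrt\gamma\,G_x+\mathcal O(\gamma).$$
Since $\int G_x\,\pi(dx)=0$, Minkowski's inequality yields $N=1+\mathcal O(\gamma)$. Jensen's inequality gives $N\ge e^{-\gamma/2}$, so also $1/N=1+\mathcal O(\gamma)$. By Hölder's inequality,
$$\ell(x)^{\pm1}=1\pm\sqrt\gamma\,G_x+\mathcal O(\gamma).$$

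Because $\mathbb EG_x=0$, this proves $\mathbb E[1/\ell(x)]\le1+C\gamma$. It also shows that both $h=(\ell-1)/\sqrt\gamma$ and $h/\ell=(1-\ell^{-1})/\sqrt\gamma$ equal $G_x+\mathcal O(\sqrt\gamma)$, which is the bound on $\zeta_x$. Finally, Minkowski's and Hölder's inequalities give
$$v=\int h(x)(x-m)\,\pi(dx)=\Sigma\xi+\mathcal O(\sqrt\gamma),\qquad\|\chi\|_{L^2}\le\int\|h\|_{L^4}\,\|h/\ell\|_{L^4}\,d\pi\le C. \qquad ∎$$
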